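# Iterated Completion and the Logical Strength of General Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We assign an ordinal, its height, to every countable stable model of a first-order sentence. The stable models of a sentence are first-order definable iff one of its iterated completions defines them. The main theorem classifies first-order reasoning about the countable stable models of any fixed sentence that has one, when queries may use new sorts and symbols. Entailment is $\Sigma^0_1$-complete, $\Pi^0_2$-complete, $\Pi^1_1$-complete, or harder, and the first case is exactly first-order definability on countable domains. On such domains, sentences are well-ordered by their power to simulate one another. Disjunctive programs with negation fall into the first three cases, on domains of any size. For a class of simple monadic programs, first-order definability is decidable and is the same on finite and on arbitrary domains.

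## 1 Introduction

Fages [5] showed that the stable models of a tight program are the models of its completion. This fact allows classical theorem provers to reason about answer set programs, and much work has gone into weakening the tightness condition [7, 9, 15, 16]. Lifschitz and Yang [16] study the operator SM of [9], which turns a first-order sentence into a second-order description of its stable models. They consider Lloyd-Topor programs [18] in which long chains of rules contradict the completion and a set $\Gamma$ of assumptions. For these "$\Gamma$-tight" programs, SM is equivalent to completion under $\Gamma$.

Such results give sufficient conditions. Here we ask when $\mathrm{SM}[F]$ can be replaced by first-order formulas at all, and what must be added to first-order logic when it cannot.

Three programs show what the answer looks like. The action description in [16] has a fixed number of time steps. If the last step $k$ is an input instead, the steps are generated by

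$$step(0),\qquad step(s(x))\leftarrow step(x)\wedge x\neq k,\qquad \leftarrow\neg step(k).\tag{1}$$

If there is no last step, we write

$$step(0),\qquad step(s(x))\leftarrow step(x).\tag{2}$$

With a quantifier in the body, we can require an extensional relation $\prec$ to be well-founded:

$$acc(x)\leftarrow\forall y\,(y\prec x\to acc(y)),\qquad\leftarrow\neg acc(x).\tag{3}$$

None of these programs is first-order definable. We will see that (1) and (2) are the only two ways in which a disjunctive program can fail to be first-order definable. Every disjunctive program that fails simulates one of them and is simulated by it, on countable domains and with auxiliary first-order axioms. Program (3) simulates every sentence in the same sense, and any two sentences are comparable.

Earlier work relates first-order definability to the boundedness of a fixpoint construction. This was done for positive inductions in [2], for Horn circumscription in [14], and for normal programs in [27]. Zhang and Zhang [26] treat disjunctive programs without negation and give a sufficient condition for programs with negation. Our Theorem 1 covers all sentences under arbitrary assumptions. The *worst-case* complexity of reasoning is known for normal programs [19] and for circumscription [22]. Our main theorem classifies each sentence individually.

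The tools come from classical definability theory. Iterated completions are a form of the approximations of second-order sentences due to Svenonius [23] and Vaught [25], and Theorem 1 adapts their results to SM. Lemma 1 extends the idea of ordered completion [1, 11]. Lemma 2 uses Lindström's device of indexing a strategy by a linear order [17]. The main theorem and Theorems 2 and 3 are, to our knowledge, new.

Section 2 reviews the background, and Section 3 defines heights. The results are stated in Sections 4–6. Sections 7 and 8 prove the theorems of Section 4.

## 2 Review: Operator SM, Extensions, and Arithmetic

Let $F$ be a sentence of a finite signature, with $\neg G$ understood as $G\to\bot$. Let $\mathbf p$ list its intensional predicate constants, and let $\mathbf u$ be a matching list of new ones. We write $p,u$ for corresponding members of these lists.

The formula $F^*(\mathbf u)$ is defined recursively. We put $p(\mathbf t)^*=u(\mathbf t)$ and leave the other atomic formulas and $\bot$ unchanged. The star commutes with $\wedge,\vee,\forall,\exists$, and
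$$(G\to H)^*=(G^*\to H^*)\wedge(G\to H).$$
Then $\mathrm{SM}[F]$ is
$$F\wedge\neg\exists\mathbf u\,(\mathbf u<\mathbf p\wedge F^*(\mathbf u)),$$
where $\mathbf u\le\mathbf p$ expresses componentwise inclusion and $\mathbf u<\mathbf p$ adds that some inclusion is strict. Its models are the *stable models* of $F$. Adding a constraint removes exactly the stable models that violate it [9, Theorem 3].

By a *disjunctive program* we mean any conjunction of universal closures of quantifier-free formulas. This covers normal rules, disjunctive rules, choice rules and constraints, with function constants and unrestricted negation.

An *extension* of an interpretation $I$ is obtained by adding new sorts, possibly empty, and interpreting new symbols. We call $I$ its *base*. Sentences of the original signature keep referring to the base. The compactness, completeness and Löwenheim–Skolem theorems apply as usual. "Countable" includes finite.

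Hardness refers to many-one reductions. The least noncomputable ordinal is $\omega_1^{CK}$. We use three standard facts [12, 21].

- **(A1)** Every model of the finite theory $\mathrm{PA}^-$ has $\mathbb N$ as an initial segment, and agrees with $\mathbb N$ on bounded formulas with arguments in $\mathbb N$.
- **(A2)** From a $\Pi^1_1$ statement, possibly with a set parameter $X$, one can compute an arithmetical definition of a linear order on $\mathbb N$ that is computable from $X$ and is a well-order iff the statement holds.
- **(A3)** The set of well-founded relations on $\mathbb N$ is not analytic.

## 3 Heights and Iterated Completion

Let $\Phi$ be the negation normal form of $(\mathbf u\le\mathbf p)\wedge F^*(\mathbf u)$. It is built from literals by $\wedge,\vee,\forall,\exists$. A model $I$ of $F$ is stable iff, for every intensional atom $p(\boldsymbol\xi)$ true in $I$, no value of $\mathbf u$ satisfies both $\Phi$ and $\neg u(\boldsymbol\xi)$. We measure how long it takes to establish this.

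Let $\mathcal S$ be the finite set consisting of the subformulas of $\Phi$, down to literals, and the formulas $\neg u(\mathbf x)$. An *instance* over $I$ is a member of $\mathcal S$ together with values in $I$ for its free variables.

Instances $G\wedge H$ and $\forall xG(x)$ are *conjunctive*. Instances $G\vee H$ and $\exists xG(x)$ are *disjunctive*. The *components* are $G$ and $H$ in the binary cases, and all instances $G(\xi)$ in the quantifier cases. Thus quantifiers are read as infinitary connectives, as in [24].

A set $\Delta$ of instances is *closed* if it contains a literal without $\mathbf u$ that is false in $I$, or literals $u(\mathbf s)$ and $\neg u(\mathbf t)$ whose arguments have the same values. For an ordinal $\alpha$, we say that $\Delta$ is *$\alpha$-refutable* if one of the following holds:

- $\Delta$ is closed;
- some conjunctive member of $\Delta$ has a component $H$ such that $\Delta\cup\{H\}$ is $\beta$-refutable for some $\beta<\alpha$;
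- some disjunctive member of $\Delta$ is such that, for each of its components $H$, the set $\Delta\cup\{H\}$ is $\beta$-refutable for some $\beta<\alpha$.

This property is preserved when $\alpha$ or $\Delta$ grows. The least such $\alpha$, if there is one, is the *rank* of $\Delta$.

The *level* of a true intensional atom $p(\boldsymbol\xi)$ is the rank of $\{\Phi,\neg u(\boldsymbol\xi)\}$. If $I\models F$ and all these atoms have levels, then the *height* $h(I)$ is the least ordinal greater than all of the levels.

**Proposition 1.**
*(i) Every model of $F$ that has a height is stable.*
*(ii) Every countable stable model of $F$ has a countable height.*
*(iii) Every stable model of a disjunctive program has height at most $\omega$.*

**Proof.** (i) By induction on $\alpha$, no value of $\mathbf u$ satisfies all members of an $\alpha$-refutable set.

(ii) Suppose that a true atom $p(\boldsymbol\xi)$ has no level. An irrefutable set stays irrefutable when any component of a conjunctive member is added. Each of its disjunctive members also has a component that can be added in this way. Otherwise the set would be $\alpha$-refutable for any $\alpha$ above the ranks of all the resulting sets.

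There are countably many instances. Starting from $\{\Phi,\neg u(\boldsymbol\xi)\}$, we can therefore build an increasing sequence of irrefutable sets whose union $\Delta$ contains all components of each conjunctive member and some component of each disjunctive member. The union is not closed, since closure depends on at most two members.

Let each $u$ consist of the values of the tuples $\mathbf t$ with $u(\mathbf t)\in\Delta$. By induction on formulas, all members of $\Delta$ are true. This contradicts stability. Finally, all ranks and the height are countable, because only countable suprema occur in their definition.

(iii) Here $\Phi$ is a conjunction of universal closures of quantifier-free formulas. Let $p(\boldsymbol\xi)$ be a true atom. By propositional compactness, finitely many instances of those quantifier-free formulas are inconsistent with $\neg u(\boldsymbol\xi)$. Add them to $\{\Phi,\neg u(\boldsymbol\xi)\}$ by conjunctive steps and decompose them completely. Every branch of the resulting finite tree is closed, since an open branch would give a satisfying value of $\mathbf u$ as in (ii). So the level is finite. ∎

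Finite ranks are first-order definable. For a finite set $\Delta$ of formulas in negation normal form, let $D_0[\Delta]$ be the disjunction of

- the negations of the literals in $\Delta$ that do not contain $\mathbf u$, and
- the formulas $\mathbf s=\mathbf t$ for all pairs $u(\mathbf s),\neg u(\mathbf t)$ in $\Delta$.

Let $D_{n+1}[\Delta]$ be the disjunction of $D_0[\Delta]$ and the following formulas, where $y$ is a new variable and $\Delta,G$ stands for $\Delta\cup\{G\}$.

| Member of $\Delta$ | Disjunctive term |
|---|---|
| $G\wedge H$ | $D_n[\Delta,G]\vee D_n[\Delta,H]$ |
| $G\vee H$ | $D_n[\Delta,G]\wedge D_n[\Delta,H]$ |
| $\forall xG(x)$ | $\exists y\,D_n[\Delta,G(y)]$ |
| $\exists xG(x)$ | $\forall y\,D_n[\Delta,G(y)]$ |

By induction, $D_n[\Delta]$ does not contain $\mathbf u$ and expresses that $\Delta$ is $n$-refutable. The *$n$-th completion* $\mathrm{Comp}_n[F]$ is
$$F\wedge\bigwedge_{p\in\mathbf p}\forall\mathbf x\,\bigl(p(\mathbf x)\leftrightarrow D_n[\Phi,\neg u(\mathbf x)]\bigr).$$
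The equivalences form the Lloyd-Topor completion of the tight program with the rules $p(\mathbf x)\leftarrow\neg\neg D_n[\Phi,\neg u(\mathbf x)]$.

The implications from right to left follow from $F$, because $\mathbf u=\mathbf p$ satisfies $\Phi$ in every model of $F$. Hence the models of $\mathrm{Comp}_n[F]$ are the models of $F$ of height at most $n+1$. All of them are stable.

For instance, let $F$ be $p(x)\leftarrow q(x)$ with $q$ extensional. Three conjunctive steps lead from $\Phi$ to $\neg q(x)\vee u(x)$. In the presence of $\neg u(x)$, both branches then close if $q(x)$ holds. So $\mathrm{Comp}_4[F]$ is equivalent to the usual completion $\forall x(p(x)\leftrightarrow q(x))$.

## 4 Main Theorem

Throughout, $\Gamma$ is a set of sentences of the signature of $F$. The first theorem concerns interpretations of all sizes.

**Theorem 1.** *For any $F$ and $\Gamma$, the following conditions are equivalent.*

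- *(a) $\Gamma\models\mathrm{SM}[F]\leftrightarrow\mathrm{Comp}_n[F]$ for some $n$.*
- *(b) $\Gamma\models\mathrm{SM}[F]\leftrightarrow G$ for some first-order sentence $G$ of the same signature.*
- *(c) There is a countable set $T$ of first-order sentences such that a model of $\Gamma$ is a stable model of $F$ iff it has an extension satisfying $T$.*

In this case we say that $F$ is *$\Gamma$-bounded*. By (b) and the main theorem of [16], every $\Gamma$-tight program is $\Gamma$-bounded. By (c), neither auxiliary symbols nor infinite sets of loop formulas can describe the stable models of a sentence that is not $\Gamma$-bounded.

**Example 1.** Let $\Gamma$ be $\{\forall x\,f(f(x))=x\}$, and consider the program
$$p(x)\vee p(f(x)),\qquad p(y)\leftarrow p(x)\wedge p(f(x)).$$
If $f$ has a fixed point, then $p$ is total in the stable model. Otherwise the stable models choose one element from each pair $\{x,f(x)\}$. So the program is $\Gamma$-bounded.

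This description cannot be obtained by forbidding definable unfounded sets. Take infinitely many pairs and no fixed point, with $p$ total. Every smaller model is a choice set, and by symmetry no choice set is definable, even with parameters.

Now let $K$ be the class of countable stable models of $F$ that satisfy $\Gamma$. Define:

- $\lambda(F,\Gamma)$ is the least ordinal greater than the heights of all members of $K$. It is at most $\omega_1$.
- $\mathrm{Cn}(F,\Gamma)$ is the set of first-order sentences, possibly with new sorts and symbols, that hold in all countable extensions of members of $K$.

Membership in $\mathrm{Cn}(F,\Gamma)$ is the verification problem for $F$ used as a part of a larger first-order specification. When $\Gamma$ is empty we omit it.

**Main Theorem.** *Let $\Gamma$ be recursively enumerable, let $F$ have a countable stable model satisfying $\Gamma$, and let $\lambda=\lambda(F,\Gamma)$.*

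1. *If $\lambda<\omega$ then $\mathrm{Cn}(F,\Gamma)$ is $\Sigma^0_1$-complete. This case holds iff some first-order sentence defines the stable models of $F$ among the countable models of $\Gamma$.*
2. *If $\lambda=\omega$ then $\mathrm{Cn}(F,\Gamma)$ is $\Pi^0_2$-complete.*
3. *If $\omega<\lambda<\omega_1^{CK}$ then $\mathrm{Cn}(F,\Gamma)$ is $\Pi^1_1$-complete.*
4. *If $\lambda\ge\omega_1^{CK}$ then $\mathrm{Cn}(F,\Gamma)$ is both $\Pi^1_1$-hard and $\Sigma^1_1$-hard. If $\lambda=\omega_1$ then it is $\Pi^1_2$-complete.*

*If $F$ is a disjunctive program, then $\lambda\le\omega+1$, countability can be dropped from the definition of $\mathrm{Cn}(F,\Gamma)$, and case 1 holds iff $F$ is $\Gamma$-bounded.*

So the verification problem for a disjunctive program has a sound and complete proof procedure only when an iterated completion already provides one.

**Example 2.** A stable model of (1) has finitely many true atoms, so its height is finite by Proposition 1(iii). If all countable stable models satisfied one sentence $\mathrm{Comp}_n$, compactness would give a stable model in which $step$ is infinite. Hence $\lambda=\omega$.

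**Example 3.** The stable model $\mathbb N$ of (2) satisfies no $\mathrm{Comp}_n$, because its proper elementary extensions are not stable. Its height is $\omega$, and $\lambda=\omega+1$.

We say that $G$ *simulates* $F$ if there is a first-order sentence $S$ with the following property. A countable interpretation $I$ is a stable model of $F$ iff, for some countable stable model $J$ of $G$, the pair $(I,J)$ has a countable extension satisfying $S$. Here $I$ and $J$ use disjoint sorts and symbols. This relation is reflexive and transitive. A *degree* is a class of sentences that simulate one another.

**Theorem 2.**
*(i) If $\lambda(F)\le\lambda(G)$ then $G$ simulates $F$. Consequently the degrees are well-ordered.*
*(ii) Among sentences that have a countable stable model, the three lowest degrees are cases 1, 2 and 3 of the main theorem, with $\Gamma$ empty. The second contains (1), and the third contains (2). The highest degree contains (3).*
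*(iii) A sentence $F$ is simulated by some disjunctive program iff $\lambda(F)<\omega_1^{CK}$.*

Lloyd and Topor eliminate quantifiers from rule bodies by introducing auxiliary predicates. Part (iii) says exactly when quantifiers can be eliminated, in the sense of simulation, under the stable model semantics.

## 5 Limits of the Theorems

Unlike $\Gamma$-tightness for finite $\Gamma$, boundedness is not recursively enumerable.

**Proposition 2.** *The set of $\emptyset$-bounded disjunctive programs is $\Pi^1_1$-complete.*

**Proof.** By the main theorem, a program $F$ is in this set iff $\mathrm{Comp}_n[F]\in\mathrm{Cn}(F)$ for some $n$. (Both conditions hold if there are no stable models.) The upper bound for case 3 in Section 8, applied with the well-order $\omega$, shows that this condition is $\Pi^1_1$ uniformly in $F$.

For hardness, take a $\Sigma^1_1$ sentence $\exists X\psi(X)$ of arithmetic. Add to (2) the constraint $\leftarrow\neg step(x)$ and constraints expressing the Skolem forms of $\mathrm{PA}^-$, of $\forall x\,s(x)=x+1$, and of $\psi(X)$. Only $step$ is intensional.

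Every stable model is a copy of $\mathbb N$ satisfying $\psi(X)$. If the sentence is false, SM is equivalent to $\bot$. If it is true, stable models exist and are all countably infinite, so no first-order sentence defines them. ∎

For arbitrary sentences, the main theorem needs countability.

**Proposition 3.** *There are $F$ and a decidable $\Gamma$ such that $F$ is not $\Gamma$-bounded, but the set of sentences true in all extensions of all stable models of $F$ satisfying $\Gamma$ is recursively enumerable.*

**Proof.** Let $\Gamma$ say that the extensional predicate $q$ is infinite. Let $F$ consist of
$$\neg\neg\forall xy\,r(x,y),\qquad\forall x\exists y\,(q(y)\wedge r(x,y)),\qquad r(v,w)\leftarrow r(x,y)\wedge r(x',y)\wedge x\ne x'.$$
In a model of $F$ and $\Gamma$, the relation $r$ is total. A proper subrelation satisfies $\Phi$ iff it relates every $x$ to some element of $q$ and relates no two elements to the same $y$. So the model is stable iff $q$ has smaller cardinality than the universe. Such models exist, but none is countable. Hence $F$ is not $\Gamma$-bounded.

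Suppose that $\neg G$ holds in an extension of such a model. By the Löwenheim–Skolem theorem we may assume that the new sorts are no larger than the base, and we add injections from them into the base. Vaught's two-cardinal theorem [20] says that a countable theory with a model in which $q$ is infinite and smaller than the universe has a model of size $\aleph_1$ in which $q$ is countable.

So $G$ is in our set iff it follows from $\Gamma$ and the statement "the base is uncountable and $q$ is countable." Consequence from a decidable theory is recursively enumerable in the logic with the quantifier "uncountably many" [13]. ∎

Finally, Theorem 1 fails if only finite interpretations are allowed. Let $\Gamma$ describe a linear order with least element $0$ and successor function $s$, which fixes the last element. On finite models of $\Gamma$, the stable models of (2) are defined by $\forall x\,step(x)$. By compactness, no $\mathrm{Comp}_n$ holds in all of them.

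## 6 A Decidable Case

For some programs the finite case agrees with the general one, and a single candidate formula settles the question.

A program is *simple monadic* if its signature consists of predicate constants of positive arity, the intensional ones are unary, and each rule has the following form. The head is a possibly empty disjunction of intensional atoms. The body is a conjunction of unary atoms, each with at most two negations, and of at most one *guard*. A guard is an atom $r(x_1,\dots,x_m)$, with $m\ge2$ and $r$ other than equality, that lists all variables of the rule without repetition. A rule without a guard has one variable.

The usual encodings of graph coloring, reachability and strategic companies are of this kind. Boundedness and first-order rewritability of *queries* are known to be decidable for monadic programs without negation [4, 8]. For definability of finite stable models, see the sufficient condition in [3].

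The *color* of an element is the set of unary predicates true of it. The *local completion* $\mathrm{LC}[\Pi]$ is the conjunction of $\Pi$ with two statements:

- the color of every element occurs in some stable model of $\Pi$;
- no value of $\mathbf u$ that satisfies $\Phi$ differs from $\mathbf p$ at exactly one element.

The second statement is first-order. It says that each nonempty set $Y$ of true intensional atoms about one element is supported by a rule instance whose body is true, whose nonnegated body atoms are outside $Y$, and whose true head atoms are all in $Y$. With one intensional predicate, this is completion with self-support excluded.

**Theorem 3.** *For a simple monadic program $\Pi$, the following conditions are equivalent and decidable.*

- *(a) Some first-order sentence defines the stable models of $\Pi$ among finite interpretations.*
- *(b) $\mathrm{LC}[\Pi]$ is such a sentence.*
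- *(c) $\mathrm{SM}[\Pi]$ is equivalent to $\mathrm{LC}[\Pi]$ on all interpretations.*

**Proof.** Call a true atom of arity at least 2 an *edge*. In a model of $\Pi$, the formula $\Phi$ says that $\mathbf u\le\mathbf p$ and imposes one clause for each rule instance with a true body. The clause says that if $\mathbf u$ contains the nonnegated intensional body atoms, then it contains a head atom. Each clause belongs to an element or an edge, and is determined by the predicate and the colors involved.

Therefore solutions of $\Phi$ pull back along maps between models that preserve colors and edges. If such a map is onto and its domain is stable, then its range is stable too.

For a nonempty set $C$ of colors, let $M_C$ have one element of each color in $C$, and all edges that violate no rule. A stable model with color set $C$ maps onto $M_C$, which is then stable. So a color occurs in a stable model iff it occurs in one of the finitely many stable interpretations $M_C$. In particular, $\mathrm{LC}[\Pi]$ is computable. Clearly every stable model satisfies it.

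*From (a) to (b).* Let $G$ define the finite stable models, and let $I$ be a finite model of $\mathrm{LC}[\Pi]$. Form a bipartite graph $X$ whose vertices are the elements of $I$ and *two copies* of each edge. Join each copy to the distinct elements occurring in it. Any covering graph of $X$ determines a model of $\Pi$ that maps onto $I$: lifted elements keep their colors, and lifted edges keep their predicates and patterns of repeated arguments.

For $\xi\in I$ and a number $d$, take the universal covering tree of the component of $\xi$, rooted at a lift of $\xi$. Cut the corresponding interpretation at the elements at distance $d+1$ from the root. At each of these elements, attach a fresh copy of a stable $M_C$ by identifying it with the element of the same color. The result is a finite model $J_\xi$ of $\Pi$.

We claim that $J_\xi$ is stable. Let $\mathbf u$ satisfy $\Phi$ in it. Then $\mathbf u$ agrees with $\mathbf p$ on the attached copies. Suppose that they differ somewhere, and choose such an element $\eta$ farthest from the root. Make the same change at the image of $\eta$ in $I$, and nowhere else.

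Since $I\models\mathrm{LC}[\Pi]$, this change violates a clause belonging to that image or to an edge containing it. In the first case $\mathbf u$ violates the same clause at $\eta$. In the second case, one of the two lifts of the edge at $\eta$ leads away from the root. At its other elements $\mathbf u$ agrees with $\mathbf p$, so $\mathbf u$ violates the lifted clause. The claim follows.

We now use Hanf's theorem [6]. For given $G$ and a bound on degrees, there are $d$ and $t$ such that two finite interpretations within that bound agree on $G$ whenever each isomorphism type of neighborhoods of radius $d$ occurs equally often in both, or at least $t$ times in both. The degrees in our construction are bounded independently of $d$.

Let $J$ be the disjoint union of $t$ copies of every $J_\xi$. Every finite graph has finite covers of arbitrarily large girth. So there is a finite cover $I'$ of $I$ in which each neighborhood of radius $d$ is isomorphic to that of the root of some $J_\xi$.

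The interpretation $J$ is stable and thus satisfies $G$. By Hanf's theorem, so does its disjoint union with $I'$. Hence $I'$ is stable. Since $I'$ maps onto $I$, so is $I$.

*From (b) to (c).* Consider the sentence $\mathrm{LC}[\Pi]\wedge\Phi\wedge\mathbf u<\mathbf p$, with $\mathbf u$ viewed as constants. It can be written in the guarded fragment with equality, using the guards of the rules. This fragment is decidable and has the finite model property [10]. By (b) the sentence has no finite model, so it has none, and that is (c).

Clearly (c) implies (a). The satisfiability test just described decides (c). ∎

## 7 Two Lemmas on Clocks

We construct two sentences that compare the height of the base with the length of a linear order. They use

- a new sort $W$ with a relation $<$, called the *clock*;
- a new sort of *states*, with a function $\ell$ from states to $W$;
- a predicate $m_G(s,\mathbf x)$ for each $G(\mathbf x)\in\mathcal S$.

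A state $s$ represents the set $\Delta_s$ of the instances $G(\boldsymbol\xi)$ for which $m_G(s,\boldsymbol\xi)$ holds. It is *initial for* $p(\boldsymbol\xi)$ if $\Delta_s=\{\Phi,\neg u(\boldsymbol\xi)\}$. A state $s'$ is an *$H$-successor* of $s$ if $\Delta_{s'}=\Delta_s\cup\{H\}$. Since $\mathcal S$ is finite, these conditions are first-order. So are closure and quantification over members and components.

The sentence $\mathrm{Up}[F]$ asserts $F$, that the clock is linearly ordered, and the following.

- **(U1)** Every true intensional atom has an initial state.
- **(U2)** For every state $s$ with $\Delta_s$ not closed, $s$ has an $H$-successor $s'$ with $\ell(s')<\ell(s)$, either for some component $H$ of some conjunctive member of $\Delta_s$, or for every component $H$ of some disjunctive member.

**Lemma 1.** *Let $W$ be a well-order of type $\gamma$. Then $(I,W)$ extends to a model of $\mathrm{Up}[F]$ iff $I$ is a model of $F$ with $h(I)\le\gamma$. If $I$ and $W$ are countable, the extension can be chosen countable.*

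**Proof.** Identify $W$ with $\gamma$. In a model of $\mathrm{Up}[F]$, induction using (U2) shows that each $\Delta_s$ is $\ell(s)$-refutable. By (U1), all levels exist and are less than $\gamma$.

Conversely, take as states the finite sets of instances of rank less than $\gamma$, and let $\ell$ be the rank. ∎

The sentence $\mathrm{Low}[F]$ asserts that the clock is linearly ordered, and the following.

- **(L1)** For every $w\in W$, some true intensional atom has an initial state $s$ with $\ell(s)=w$.
- **(L2)** Whenever $w<\ell(s)$, the set $\Delta_s$ is not closed, and $s$ has an $H$-successor $s'$ with $\ell(s')=w$ for every component $H$ of every conjunctive member of $\Delta_s$, and for some component $H$ of every disjunctive member.

**Lemma 2.** *Let $I$ be a model of $F$ that has a height, and let $W$ be a linear order. Then $(I,W)$ extends to a model of $\mathrm{Low}[F]$ iff $W$ is a well-order of type at most $h(I)$. If $I$ and $W$ are countable, the extension can be chosen countable.*

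**Proof.** Suppose that $\mathrm{Low}[F]$ holds. We use the following observation. If the predecessors of each element of a linear order form a well-order of type less than $\alpha$, then the whole order is a well-order of type at most $\alpha$.

We show by induction on $\alpha$ that if $\Delta_s$ is $\alpha$-refutable, then the predecessors of $\ell(s)$ form a well-order of type at most $\alpha$. Let $w<\ell(s)$. By (L2), $\Delta_s$ is not closed, so one of the other two clauses in the definition of refutability applies. In either case (L2) supplies a state $s'$ with $\ell(s')=w$ such that $\Delta_{s'}$ is $\beta$-refutable for some $\beta<\alpha$. So the predecessors of $w$ form a well-order of type less than $\alpha$, and the observation completes the induction.

By (L1), the predecessors of each $w\in W$ now form a well-order of type less than $h(I)$. Apply the observation once more.

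Conversely, let $W$ be an ordinal $\gamma\le h(I)$. Take as states the pairs $(\Delta,\alpha)$, where $\alpha<\gamma$ and $\Delta$ is a finite refutable set of rank at least $\alpha$. Such a pair represents $\Delta$, and $\ell(\Delta,\alpha)=\alpha$.

Condition (L1) holds because every $\alpha<h(I)$ is at most some level. For (L2), let $\beta<\alpha$. Then $\Delta$ is not $\beta$-refutable. This means that $\Delta$ is not closed, and that $\Delta\cup\{H\}$ has rank at least $\beta$ for the components $H$ required by (L2). ∎

**Lemma 3.** *Let $T$ be a countable set of sentences such that the base of every countable model of $T$ is a stable model of $F$. Then $T\models\mathrm{Comp}_n[F]$ for some $n$.*

**Proof.** Suppose not. For each $n$, some countable model of $T$ falsifies $\mathrm{Comp}_n[F]$. Its base has a height by Proposition 1(ii), and this height exceeds $n+1$. By Lemma 2, the model extends to a model of $\mathrm{Low}[F]$, written in fresh symbols, with a clock of $n+1$ elements.

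By compactness, $T\cup\{\mathrm{Low}[F]\}\cup\{c_{i+1}<c_i: i\in\mathbb N\}$ has a countable model. Its base is stable and therefore has a height. Its clock is not well-ordered, contrary to Lemma 2. ∎

## 8 Proofs of the Theorems

**Proof of Theorem 1.** Clearly (a) implies (b), and (b) implies (c). Assume (c). By Lemma 3, $T\cup\Gamma\models\mathrm{Comp}_n[F]$ for some $n$. Every stable model satisfying $\Gamma$ extends to a model of $T$, so it satisfies $\mathrm{Comp}_n[F]$. The converse implication is Proposition 1(i). ∎

**Proof of the Main Theorem.** Call a sentence *realizable* if it holds in some countable extension of a member of $K$. Thus $G\in\mathrm{Cn}(F,\Gamma)$ iff $\neg G$ is not realizable.

An ordinal is less than $\lambda$ iff it is at most $h(I)$ for some $I\in K$. Lemma 2 therefore gives the following fact, for any sentence $G$ that uses the clock and otherwise only fresh sorts and symbols:

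> $(*)$ $\;\mathrm{Low}[F]\wedge G$ is realizable iff $G$ has a countable model whose clock is a well-order of type less than $\lambda$.

*Case 1.* For a sufficiently large $n$, the class $K$ consists of the countable models of $\Gamma\cup\{\mathrm{Comp}_n[F]\}$. So $\mathrm{Cn}(F,\Gamma)$ is the set of first-order consequences of a recursively enumerable theory. Since $K$ is nonempty, first-order validity over a new sort reduces to it. Conversely, if $G$ defines $K$ among the countable models of $\Gamma$, then Lemma 3 applied to $\Gamma\cup\{G\}$ gives $\lambda<\omega$.

*Case 2.* All heights are finite. So $G\in\mathrm{Cn}(F,\Gamma)$ iff $\Gamma,\mathrm{Comp}_n[F]\models G$ for every $n$, which is a $\Pi^0_2$ condition.

For hardness, take a sentence $\exists x\forall y\,\delta(x,y)$ of arithmetic with $\delta$ bounded. Let $G$ say that a new sort satisfies $\mathrm{PA}^-$ and $\forall y\,\delta(c,y)$, and that every element below $c$ is a value of a new function defined on the clock.

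If the clock is finite, then $c$ is standard, and the given sentence is true by (A1). If the sentence is true, then $\mathbb N$ with a large enough finite clock satisfies $G$. By $(*)$, realizability is $\Sigma^0_2$-hard.

*Case 3.* Fix a computable well-order whose type is at least the height of every member of $K$. By Lemma 1 and Proposition 1(i), $G$ is realizable iff $\Gamma\cup\{\mathrm{Up}[F],G\}$ has a countable model whose clock embeds in this well-order. (The new symbols of $\mathrm{Up}[F]$ are chosen outside $G$.) The existence of such a model, its satisfaction relation and the embedding is a $\Sigma^1_1$ condition.

For hardness, let $N$ say that a new sort satisfies $\mathrm{PA}^-$ and that a new function embeds its order in the clock. If the clock is well-ordered, that sort is a copy of $\mathbb N$. Since $\omega<\lambda$, it follows from $(*)$ that a $\Sigma^1_1$ sentence $\exists X\psi(X)$ is true iff $\mathrm{Low}[F]\wedge N\wedge\psi(X)$ is realizable.

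*Case 4.* The last reduction still applies. Next, given a $\Pi^1_1$ statement, take the order provided by (A2). Let $E$ say that a new function embeds this order, as defined in the sort described by $N$, in the clock. Every computable ordinal is less than $\lambda$. So by $(*)$ the statement is true iff $\mathrm{Low}[F]\wedge N\wedge E$ is realizable. Thus realizability is also $\Pi^1_1$-hard.

If $\lambda=\omega_1$, the same argument works with a set parameter $X$, and it shows that realizability is $\Sigma^1_2$-hard. Realizability is always in $\Sigma^1_2$: by Lemma 1, it says that $\Gamma\cup\{\mathrm{Up}[F],G\}$ has a countable model with a well-ordered clock.

*Disjunctive programs.* Proposition 1(iii) gives $\lambda\le\omega+1$. Take an extension of a stable model of any size, and pass to a countable elementary substructure. Each true intensional atom of the substructure satisfies one of the formulas $D_n[\Phi,\neg u(\mathbf x)]$, because it does in the original. So the base of the substructure is stable.

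Countability can therefore be dropped from the definition of $\mathrm{Cn}(F,\Gamma)$. In particular, in case 1 some $\mathrm{Comp}_n[F]$ holds in all stable models satisfying $\Gamma$, and $F$ is $\Gamma$-bounded. The converse is immediate. ∎

**Proof of Theorem 2.** (i) Let $S$ be $\mathrm{Up}[F]\wedge\mathrm{Low}[G]$, with a common clock and separate states.

If $I$ is a countable stable model of $F$, then $h(I)<\lambda(G)$. So $G$ has a countable stable model $J$ with $h(I)\le h(J)$. With the clock $h(I)$, Lemmas 1 and 2 give an extension of $(I,J)$ satisfying $S$.

Conversely, suppose that $S$ holds and $J$ is a countable stable model of $G$. The clock is well-ordered by Lemma 2. Then $I$ has a height by Lemma 1, so it is stable.

Any two sentences are thus comparable. If $F$ is strictly below $G$ then $\lambda(F)<\lambda(G)$, so there is no infinite descent.

(ii) If $G$ simulates $F$ by means of $S$, then $H\mapsto(S\to H)$ reduces $\mathrm{Cn}(F)$ to $\mathrm{Cn}(G)$. Here the new symbols of $H$ are renamed apart, and $S$ is assumed to say that the sort of $F$ is nonempty. By the main theorem, no sentence simulates one from a later case. By (i), it remains to show that each of cases 1–3 is a single degree.

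A sentence $F$ in case 1 is simulated by any sentence that has a countable stable model, with $S=\mathrm{Comp}_n[F]$. All sentences in case 2 have the same $\lambda$, and (1) is among them by Example 2.

A sentence $F$ in case 3 simulates (2), by (i) and Example 3. For the converse, let $S$ be the conjunction of

- the sentence $\mathrm{Low}$ for program (2), together with $N$;
- $\mathrm{Up}[F]$, written with a second clock;
- the statement that the second clock embeds in a fixed computable well-order of type $\lambda(F)$, arithmetically defined in the sort described by $N$.

Over a countable stable model of (2), the first item makes that sort a copy of $\mathbb N$. The second clock is then well-ordered, and the base of $\mathrm{Up}[F]$ is stable. Conversely, every countable stable model of $F$ arises in this way, by Lemmas 1 and 2 and Example 3.

In a model of (3), $acc$ is total. The formula $\Phi$ then says that $u$ contains every element all of whose $\prec$-predecessors are in $u$. So the model is stable iff $\prec$ is well-founded. Suppose that $\lambda$ were countable for (3). By Lemma 1, a relation on $\mathbb N$ would be well-founded iff it extends to a countable model of $\mathrm{Up}$ with a fixed clock of type $\lambda$. This condition is analytic, contrary to (A3). Hence $\lambda=\omega_1$, and by (i) program (3) simulates every sentence.

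(iii) If $\lambda(F)<\omega_1^{CK}$, then (2) simulates $F$, by (i) and (ii). Otherwise $\mathrm{Cn}(F)$ is $\Sigma^1_1$-hard. It cannot be reduced to the corresponding set for a disjunctive program, because that set is in $\Pi^1_1$. ∎

## 9 Conclusion

On countable domains, the stable models of any sentence can be described by first-order axioms together with one well-ordered clock. The sentence, in turn, can be used to define every clock that it needs. The possible lengths of the clock determine both the complexity of verification and the expressive power of the sentence. For disjunctive programs there are three possibilities: a clock of fixed finite length, which iterated completion eliminates; a clock of arbitrary finite length; and the natural numbers.

We have not described the degrees between those of programs (2) and (3). On finite domains, our characterization is limited to simple monadic programs. It would be interesting to know whether finite and unrestricted definability agree for all guarded disjunctive programs.

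## References

1. V. Asuncion, F. Lin, Y. Zhang, Y. Zhou. Ordered completion for first-order logic programs on finite structures. *Artificial Intelligence* 177–179, 2012.
2. J. Barwise, Y. Moschovakis. Global inductive definability. *Journal of Symbolic Logic* 43, 1978.
3. Y. Chen, F. Lin, Y. Zhang, Y. Zhou. Loop-separable programs and their first-order definability. *Artificial Intelligence* 175, 2011.
4. S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Vardi. Decidable optimization problems for database logic programs. *Proc. STOC*, 1988.
5. F. Fages. Consistency of Clark's completion and existence of stable models. *Journal of Methods of Logic in Computer Science* 1, 1994.
6. R. Fagin, L. Stockmeyer, M. Vardi. On monadic NP vs. monadic co-NP. *Information and Computation* 120, 1995.
7. J. Fandinno, V. Lifschitz, N. Temple. Locally tight programs. arXiv:2204.10789.
8. C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Logical Methods in Computer Science* 15, 2019.
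9. P. Ferraris, J. Lee, V. Lifschitz. Stable models and circumscription. *Artificial Intelligence* 175, 2011.
10. E. Grädel. On the restraining power of guards. *Journal of Symbolic Logic* 64, 1999.
11. J. Heuer. Ordered completion for non-locally tight mini-gringo programs. arXiv:2504.14252, 2025.
12. R. Kaye. *Models of Peano Arithmetic.* Oxford University Press, 1991.
13. H. J. Keisler. Logic with the quantifier "there exist uncountably many." *Annals of Mathematical Logic* 1, 1970.
14. P. Kolaitis, C. Papadimitriou. Some computational aspects of circumscription. *Journal of the ACM* 37, 1990.
15. J. Lee, Y. Meng. First-order stable model semantics and first-order loop formulas. *Journal of Artificial Intelligence Research* 42, 2011.
16. V. Lifschitz, F. Yang. Lloyd-Topor completion and general stable models. arXiv:1301.1394, 2013.
17. P. Lindström. On extensions of elementary logic. *Theoria* 35, 1969.
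18. J. Lloyd, R. Topor. Making Prolog more expressive. *Journal of Logic Programming* 1, 1984.
19. V. Marek, A. Nerode, J. Remmel. The stable models of a predicate logic program. *Journal of Logic Programming* 21, 1994.
20. M. Morley, R. Vaught. Homogeneous universal models. *Mathematica Scandinavica* 11, 1962.
21. Y. Moschovakis. *Descriptive Set Theory.* North-Holland, 1980.
22. J. Schlipf. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35, 1987.
23. L. Svenonius. On the denumerable models of theories with extra predicates. In *The Theory of Models*, North-Holland, 1965.
24. M. Truszczynski. Connecting first-order ASP and the logic FO(ID) through reducts. In *Correct Reasoning*, Springer, 2012.
25. R. Vaught. Descriptive set theory in $L_{\omega_1\omega}$. In *Cambridge Summer School in Mathematical Logic*, Springer, 1973.
26. H. Zhang, Y. Zhang. First-order expressibility and boundedness of disjunctive logic programs. *Proc. IJCAI*, 2013.
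27. Y. Zhou, Y. Zhang. A progression semantics for first-order logic programs. *Artificial Intelligence* 250, 2017.
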